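# Intuitionistic Common Knowledge with Perfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zenger observed that intuitionistic common knowledge logic degenerates over S5 frames: its agents never learn anything. We replace its interaction principle by perfect recall. The resulting logic embeds into the classical logic of common knowledge and time with perfect recall, which is $\Pi^1_1$-complete for two or more agents. We prove that this classical logic becomes ExpTime-complete when knowledge is applied only to stable facts, even if greatest fixed points of such knowledge are added. For synchronous systems the next-time operator must be omitted; with it, the logic remains $\Pi^1_1$-hard. Consequently, for two or more agents, intuitionistic common knowledge logic with perfect recall is ExpTime-complete over linear and branching time, with or without synchrony and co-implication. For branching time without synchrony, we give a finite axiomatization using co-implication and prove the finite model property. Without co-implication, and for two or more agents, no finite set of axiom schemes added to the S4 calculus suffices.

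## 1 Introduction

Since the work of Halpern and Moses [9], common knowledge has been a standard tool for explaining what agents can achieve by exchanging information. Such agents are usually assumed to have *perfect recall*, and this assumption is expensive. Halpern and Vardi [11] proved that, for two or more agents with perfect recall, the logic of common knowledge and time is $\Pi^1_1$-complete, whether or not the agents share a clock. Even without common knowledge it is non-elementary. Spaan [17] showed that the $\Pi^1_1$ bound survives when "sometime" is the only temporal operator.

Intuitionistic logic offers another account of growing information, in which whatever has been established stays established. Jäger and Marti [12] introduced the intuitionistic common knowledge logic $\mathsf{ICK}$, and Zenger [18] developed it as a logic of knowledge over evolving information states. He obtained complete calculi and exponential-time decision procedures for four frame classes. However, he also found that the S5 case collapses. When indistinguishability is an equivalence relation, $K_a\varphi\vee\neg K_a\varphi$ becomes valid and the disjunction property fails: an agent who does not know something will never know it.

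This leaves the question whether there is a tractable intuitionistic logic of common knowledge for S5 agents who do learn. We answer it by using perfect recall as the interaction principle. The answer also yields an exponential-time fragment of the Halpern–Vardi logic with no bound on the nesting of knowledge, common knowledge and time.

Our contributions are the following. First, we show that the classical logic is decidable in exponential time if the epistemic operators are applied only to *stable* facts, that is, to formulae $\Box\chi$ (Theorem 5.1). Greatest fixed points such as eventual common knowledge may be added. For synchronous systems we must exclude the next-time operator, and we prove that this restriction is necessary. Second, we deduce ExpTime-completeness of the intuitionistic logics for two or more agents (Corollary 5.2). This includes their extensions by co-implication, a connective that Zenger proposed adding to $\mathsf{ICK}$. Third, we give a finite axiomatization of the branching-time logic with co-implication, without assuming synchrony (Theorem 3.4). Fourth, we show that co-implication cannot be dispensed with in such an axiomatization (Theorem 3.5).

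Several ingredients are known. Perfect recall is the frame condition of Božić and Došen [3], called downward confluence in [2]. Our axiom for it is Ono's axiom $A_3$ [14], one of his intuitionistic analogues of S5. The fact that perfect recall makes knowledge of stable facts stable is used, for example, by Gonczarowski and Moses [7]. Building local states from sequences of finite pieces of information follows Halpern, van der Meyden and Vardi [8], whose completeness theorems for the classes considered here exclude common knowledge. Fernández-Duque, McLean and Zenger [6] used co-implication to axiomatize an intuitionistic fixed point logic. Bozianu, Dima and Enea [4] found a fragment of the epistemic $\mu$-calculus with perfect recall for which model checking is decidable; our results concern satisfiability.

**Layout.** Section 2 introduces the logic and a model construction. Section 3 treats axiomatizations. Section 4 translates the logic into the stable fragment of the classical logic, and Section 5 determines the complexity of that fragment. Section 6 lists open questions.

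## 2 Intuitionistic Common Knowledge Logic with Perfect Recall

### 2.1 Syntax

Fix a finite non-empty set $\mathsf A$ of agents. The language $\mathcal L_\ominus$ is given by
$$\varphi::=\bot\mid p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid\varphi\ominus\varphi\mid K_a\varphi\mid C\varphi,$$
where $p$ is an atom and $a\in\mathsf A$. The connective $\ominus$ is Rauszer's *co-implication* [15]. The formulae without it form $\mathcal L_{\mathsf{ICK}}$. We put $\neg\varphi:=\varphi\to\bot$ and $E\varphi:=\bigwedge_aK_a\varphi$.

### 2.2 Semantics

**Definition 2.1.** A *recall frame* is a non-empty poset $(W,\le)$ with an equivalence relation $R_a$ for each agent, such that
$$\text{if } w\le v\mathrel{R_a}v',\text{ then } w\mathrel{R_a}w'\le v'\text{ for some }w'.\tag{PR}$$
A *model* adds a valuation which makes each atom true on an upset. Let $R^*$ be the transitive closure of $\bigcup_aR_a$. The clauses for $\bot,\wedge,\vee$ are the usual ones, and:

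- $w\models\varphi\to\psi$ iff every $v\ge w$ satisfying $\varphi$ satisfies $\psi$;
- $w\models\varphi\ominus\psi$ iff some $v\le w$ satisfies $\varphi$ but not $\psi$;
- $w\models K_a\varphi$ iff $\varphi$ holds throughout $R_a(w)$;
- $w\models C\varphi$ iff $\varphi$ holds throughout $R^*(w)$.

The S5 frames of [18] are those in which one can always take $w'=v'$ in (PR).

**Definition 2.2.** A recall frame is a *forest* if every set $\{v\mid v\le w\}$ is a finite chain. The *time* of $w$ is then the number of worlds strictly below it. A *branching-time frame* is a forest without maximal worlds. A *linear-time frame* is a forest whose order is a disjoint union of copies of $\omega$, called *runs*; we write $(r,m)$ for the world of run $r$ at time $m$. A forest is *synchronous* if $R_a$-related worlds always have the same time.

On linear-time frames, (PR) is exactly the standard notion of perfect recall [8, Lemma 2.2].

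**Lemma 2.3.** In a recall frame the following hold.

1. If $w_0\le\dots\le w_n\mathrel{R_a}v_n$, there are $v_0\le\dots\le v_n$ with $w_i\mathrel{R_a}v_i$ for all $i$.
2. The operators $K_a$ and $C$ map upsets to upsets. Hence every formula is true on an upset.

*Proof.* For 1, apply (PR) repeatedly. For 2, let $w\le v$. By (PR), every element of $R_a(v)$ lies above an element of $R_a(w)$. Induction along paths gives the same for $R^*$. ∎

**Lemma 2.4.** A formula refuted on a forest is refuted on a branching-time frame.

*Proof.* Put an $\omega$-chain of copies above each maximal world. Let $\pi$ send each copy to its original and fix the old worlds, and pull back the relations $R_a$ and the valuation along $\pi$. Since $\pi(w)\le w$, (PR) is preserved. The map $\pi$ sends the worlds above, below and $R_a$-related to $w$ onto the corresponding sets for $\pi(w)$, so it preserves truth. ∎

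Let $\mathbf{ICKR}$ be the set of $\mathcal L_{\mathsf{ICK}}$-formulae valid on all recall frames.

**Proposition 2.5.** $\mathbf{ICKR}$ is also the $\mathcal L_{\mathsf{ICK}}$-logic of synchronous branching-time frames. It has the disjunction property.

*Proof.* Given a model, take its finite non-empty weakly increasing sequences, ordered by extension. Relate two sequences by $R_a$ if they have equal length and are $R_a$-related entry by entry. This is a synchronous branching-time frame. Evaluate atoms at the last entry. By Lemma 2.3(1) and induction, a sequence and its last entry satisfy the same $\mathcal L_{\mathsf{ICK}}$-formulae.

For the disjunction property, take the disjoint union of two countermodels. Add a least world, related only to itself, at which no atom holds. This preserves (PR) and truth at the old worlds. The new world refutes both disjuncts by monotonicity. ∎

In particular $K_ap\vee\neg K_ap\notin\mathbf{ICKR}$, so the agents can learn.

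### 2.3 Histories

A *history* over a finite set $\Sigma$ is a finite non-empty weakly increasing sequence $h$ of subsets of $\Sigma$. Its last entry is $\mathrm{last}(h)$. The history $h|\Delta$ is obtained by intersecting each entry with $\Delta$.

We use histories in two *modes*. In *synchronous mode* repetitions count. In *asynchronous mode* they are always deleted, so a history is determined by its set of entries. If $|\Sigma|=n$, there are at most $(n+2)^n$ asynchronous histories, since it suffices to say in which entry, if any, each element first appears.

Consider a recall frame in which the worlds below each world form a chain, and a monotone labelling $\ell:W\to\mathcal P(\Sigma)$. Let $h(w)$ be the history listing the labels of the worlds $v\le w$. Synchronous mode is used only when the frame is a synchronous forest.

**Lemma 2.6.** If $\ell(w)\cap\Delta$ is constant on each $R_a$-class, then so is $h(w)|\Delta$.

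*Proof.* Let $w\mathrel{R_a}v$. By (PR) and symmetry, $h(w)|\Delta$ and $h(v)|\Delta$ have the same entries. In a synchronous frame these entries occur at the same times. ∎

Now let $\Sigma$ be a finite set of formulae closed under subformulae. Let $\Sigma_a$ consist of its members of the forms $K_a\psi$ and $C\psi$. A non-empty set $H$ of histories, closed under non-empty prefixes, determines a model $\mathcal M(H)$. Its order is the prefix order, the atoms true at $h$ are those in $\mathrm{last}(h)$, and
$$h\mathrel{R_a}g\quad\text{iff}\quad h|\Sigma_a=g|\Sigma_a.$$
Every prefix of $g|\Sigma_a$ is the restriction of a prefix of $g$, so (PR) holds. Thus $\mathcal M(H)$ is based on a forest, which is synchronous in synchronous mode and finite in asynchronous mode.

**Lemma 2.7 (Truth Lemma).** Suppose that the following hold for all formulae in $\Sigma$ and every $h\in H$, where $s=\mathrm{last}(h)$.

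- **(H1)** $\bot\notin s$, and membership in $s$ respects $\wedge$ and $\vee$. If $\psi,\psi\to\chi\in s$, then $\chi\in s$. If $K_a\psi\in s$ or $C\psi\in s$, then $\psi\in s$.
- **(H2)** $\psi\ominus\chi\in s$ iff some entry of $h$ contains $\psi$ but not $\chi$.
- **(H3)** If $\psi\to\chi\notin s$, the last entry of some $g\ge h$ contains $\psi$ but not $\chi$.
- **(H4)** If $K_a\psi\notin s$, then $\psi\notin\mathrm{last}(g)$ for some $g\in R_a(h)$.
- **(H5)** If $C\psi\notin s$, then $\psi\notin\mathrm{last}(g)$ for some $g\in R^*(h)$.

Then, for $\psi\in\Sigma$, we have $\mathcal M(H),h\models\psi$ iff $\psi\in\mathrm{last}(h)$.

*Proof.* By induction on $\psi$. An implication in $\mathrm{last}(h)$ belongs to the last entry of every extension of $h$. A member of $\Sigma_a\cap\mathrm{last}(h)$ belongs to the last entry of every $g\in R_a(h)$. With (H1), this shows that implications and modal formulae in $\mathrm{last}(h)$ are true. All other cases are given by the conditions. ∎

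## 3 Axiomatizations

### 3.1 The Calculus and its Soundness

The calculus $\mathrm{ICKS4}$ of [18] has the intuitionistic tautologies and the axiom schemes
$$K_a(\varphi\to\psi)\to(K_a\varphi\to K_a\psi),\quad K_a\varphi\to\varphi,\quad K_a\varphi\to K_aK_a\varphi,\quad C\varphi\leftrightarrow\varphi\wedge EC\varphi.$$
Its rules are modus ponens, necessitation for each $K_a$, and
$$\mathsf{Mon}\ \frac{\varphi\to\psi}{C\varphi\to C\psi}\qquad\qquad\mathsf{Ind}\ \frac{\varphi\to E\varphi}{\varphi\to C\varphi}.$$

**Definition 3.1.** The calculus $\mathrm{bICKR}$ is $\mathrm{ICKS4}$ over $\mathcal L_\ominus$, extended by:

- $\mathsf{Rec}$: $K_a(K_a\varphi\vee\psi)\to K_a\varphi\vee K_a\psi$;
- $\mathsf{Lin}$: $\neg((\varphi\ominus\psi)\wedge(\psi\ominus\varphi))$;
- $\mathsf{Co}$: $\varphi\to\psi\vee(\varphi\ominus\psi)$;
- $\mathsf{CoR}$: from $\varphi\to\psi\vee\chi$ infer $(\varphi\ominus\psi)\to\chi$.

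Taking $\psi=\neg K_a\varphi$ shows that, given excluded middle, $\mathsf{Rec}$ yields negative introspection.

**Lemma 3.2.** $\mathrm{bICKR}$ is sound for forests.

*Proof.* The $\mathrm{ICKS4}$ part follows from the truth clauses and monotonicity. $\mathsf{Rec}$ is valid because $K_a\varphi$ has a constant truth value on each $R_a$-class. A failure of $\mathsf{Lin}$ would give two comparable worlds, one satisfying $\varphi$ but not $\psi$ and the other $\psi$ but not $\varphi$, contrary to monotonicity. $\mathsf{Co}$ is immediate. For $\mathsf{CoR}$, a witness $v\le w$ for $\varphi\ominus\psi$ satisfies $\chi$, and hence so does $w$. ∎

### 3.2 Completeness

A *prime theory* contains all theorems of $\mathrm{bICKR}$, is closed under modus ponens, omits $\bot$, and contains a disjunct of each of its disjunctions. We use the standard Lindenbaum Lemma: some prime theory includes $\Phi$ and is disjoint from $\Psi$, unless $\vdash\bigwedge\Phi_0\to\bigvee\Psi_0$ for some finite $\Phi_0\subseteq\Phi$ and $\Psi_0\subseteq\Psi$.

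Order the prime theories by inclusion. Put $\Gamma\mathrel{R_a}\Delta$ if they contain the same formulae of the form $K_a\psi$.

**Lemma 3.3.** Let $\Gamma$ be a prime theory.

1. $K_a\psi\in\Gamma$ iff $\psi\in\Delta$ for all $\Delta\in R_a(\Gamma)$.
2. The prime theories form a recall frame.
3. $\varphi\ominus\psi\in\Gamma$ iff some prime theory $\Delta\subseteq\Gamma$ contains $\varphi$ but not $\psi$.
4. The prime theories included in $\Gamma$ form a chain.

*Proof.* We first claim that if $K_a\bigvee\Psi_0\notin\Gamma$ for all finite $\Psi_0\subseteq\Psi$, then some $\Delta\in R_a(\Gamma)$ is disjoint from $\Psi$. Otherwise the Lindenbaum Lemma gives
$$\vdash\alpha\to\beta\vee\bigvee\Psi_0,$$
where $\alpha$ is a conjunction of $K_a$-formulae in $\Gamma$ and $\beta$ is a disjunction of $K_a$-formulae outside $\Gamma$. The S4 axioms prove $\alpha\leftrightarrow K_a\alpha$ and $\beta\leftrightarrow K_a\beta$. Necessitation and $\mathsf{Rec}$ therefore give $\vdash\alpha\to\beta\vee K_a\bigvee\Psi_0$. Hence $K_a\bigvee\Psi_0\in\Gamma$, a contradiction.

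The claim with $\Psi=\{\psi\}$ gives the non-trivial direction of 1. For 2, let $\Gamma\subseteq\Gamma'\mathrel{R_a}\Delta'$ and let $\Psi$ be the complement of $\Delta'$. If $K_a\bigvee\Psi_0\in\Gamma$, then $\bigvee\Psi_0\in\Delta'$, which is impossible. So the claim yields $\Gamma\mathrel{R_a}\Delta\subseteq\Delta'$.

In 3, the direction from right to left follows from $\mathsf{Co}$. If there is no such $\Delta$, then $\vdash\varphi\to\psi\vee\chi$ for some $\chi\notin\Gamma$, and $\mathsf{CoR}$ gives $\varphi\ominus\psi\notin\Gamma$. Finally, two incomparable prime theories below $\Gamma$ would, by 3, contradict $\mathsf{Lin}$. ∎

**Theorem 3.4 (Completeness and finite model property).** For $\varphi\in\mathcal L_\ominus$ with $n$ subformulae, the following are equivalent:

1. $\varphi$ is derivable in $\mathrm{bICKR}$;
2. $\varphi$ is valid on all branching-time frames;
3. $\varphi$ is valid on all forests with at most $(n+2)^n$ worlds.

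*Proof.* By Lemmas 3.2 and 2.4, it remains to show that 3 implies 1. Let $\Sigma$ be the set of subformulae of $\varphi$. Label each prime theory by $\ell(\Gamma)=\Gamma\cap\Sigma$, and let $H$ be the set of asynchronous histories $h(\Gamma)$.

By Lemma 3.3(4), the prefixes of $h(\Gamma)$ are exactly the histories $h(\Delta)$ with $\Delta\subseteq\Gamma$. By Lemma 2.6, $\Gamma\mathrel{R_a}\Delta$ implies $h(\Gamma)\mathrel{R_a}h(\Delta)$; here we use $\vdash C\psi\leftrightarrow K_aC\psi$. Conditions (H1)–(H4) now follow from Lemma 3.3 and the Lindenbaum Lemma.

For (H5) we describe histories by formulae. For $s\subseteq\Sigma$ and $g\in H$, put
$$\delta_s:=\bigwedge s\ominus\bigvee(\Sigma\setminus s),\qquad\theta_g:=\bigwedge_{s\in g}\delta_s\ominus\bigvee_{s\notin g}\delta_s.$$
By Lemma 3.3(3), $\delta_s\in\Delta$ iff $s$ is an entry of $h(\Delta)$. Hence $\theta_g\in\Delta$ iff $h(\Delta')=g$ for some $\Delta'\subseteq\Delta$.

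Let $X=R^*(h(\Gamma))$ and suppose that $\psi\in\mathrm{last}(g)$ for all $g\in X$. Put $\theta:=\bigvee_{g\in X}\theta_g$. Then $\theta\in\Gamma$. Every prime theory containing $\theta$ contains $\psi$, so $\vdash\theta\to\psi$.

Suppose $\theta\in\Delta\mathrel{R_a}\Omega$. Choose $\Delta'\subseteq\Delta$ with $h(\Delta')\in X$. By (PR) there is $\Omega'\subseteq\Omega$ with $\Delta'\mathrel{R_a}\Omega'$. Then $h(\Omega')\in X$, so $\theta\in\Omega$. By Lemma 3.3(1), every prime theory containing $\theta$ thus contains $E\theta$, and so $\vdash\theta\to E\theta$. The rules $\mathsf{Ind}$ and $\mathsf{Mon}$ give $C\psi\in\Gamma$. This proves (H5).

If $\varphi$ is not derivable, some $\Gamma$ omits it, and $\mathcal M(H)$ refutes it at $h(\Gamma)$. ∎

### 3.3 The Role of Co-implication

By Proposition 2.5, the $\ominus$-free theorems of $\mathrm{bICKR}$ are exactly $\mathbf{ICKR}$. The detour through co-implication cannot be replaced by finitely many axioms.

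**Theorem 3.5.** If $|\mathsf A|\ge2$, no extension of $\mathrm{ICKS4}$ by finitely many $\mathcal L_{\mathsf{ICK}}$-axiom schemes axiomatizes $\mathbf{ICKR}$.

*Proof.* Consider a sound such extension. Apart from the tautologies it has finitely many schemes, which we regard as formulae. Choose $N\ge2$ such that each has fewer than $N$ subformulae. We construct a valid formula $\xi$ and a non-standard interpretation which validates the extension but refutes $\xi$.

*The formula.* Put
$$D(\chi):=p_1\vee(p_1\to p_2\vee(p_2\to\cdots p_N\vee(p_N\to\chi)\cdots)).$$
Call $v_0\le\dots\le v_N$ *full* if each $p_i$ is false at $v_{i-1}$ and true at $v_i$. Then $v_0$ refutes $D(\chi)$ iff it starts a full sequence whose last world refutes $\chi$. Define
$$\eta:=(q\vee D(\bot))\wedge\bigwedge_{i=1}^N\big((q\wedge p_i\to Ep_i)\wedge(p_i\to E(q\to p_i))\big),\qquad\xi:=C\eta\to D(Cq).$$

To see that $\xi$ is valid, take a full sequence with $v_0\models C\eta$. Since $v_0$ refutes $D(\bot)$, all $v_i$ satisfy $q$. Let $v_N\mathrel{R_a}u_N$, and choose $u_0\le\dots\le u_N$ by Lemma 2.3(1). Then $u_0\models C\eta$, and $u_i\models p_i$ because $v_i\models Ep_i$. If $u_{i-1}\models p_i$, then $v_{i-1}\models q\to p_i$, which is false. So the new sequence is again full. Induction along paths shows that $q$ holds throughout $R^*(v_N)$.

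*The frame.* Take *limit points* $w_0,\dots,w_N$ and *ordinary points* $(k,n,i)$, where $1\le k\le N$, $n<\omega$, $0\le i\le N$ and $i\ne k$. Call $n$ the *layer* and $i$ the *level*; the level of $w_i$ is $i$. For $i\le j$ put
$$w_i\le w_j,\qquad(k,n,i)\le(k,n,j),\qquad(k,n,i)\le w_j\ \text{ if }n\ge1.$$

Fix distinct agents $a$ and $b$. Limit points form singleton classes for both. The other $R_b$-classes are the pairs $\{(k,2n,i),(k,2n+1,i)\}$. The other $R_a$-classes are the pairs $\{(k,2n+1,i),(k,2n+2,i)\}$ and the whole of layer $0$. Any further agents use $R_a$.

Condition (PR) holds. If $v$ is a limit point, take $w'=w$. For an $R_a$-step within layer $0$, take $w'=v'$. Otherwise move $w$ to the layer of $v'$.

*The interpretation.* Call an upset $U$ *admissible* if, in all sufficiently high layers, $(k,n,i)\in U$ iff $w_i\in U$. Admissible sets are closed under $\wedge$, $\vee$ and the knowledge operators. They are also closed under $\to$, since for $n\ge1$ the worlds above $(k,n,i)$ are all $w_j$ with $j\ge i$, together with points of layer $n$ at some of these levels.

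We allow only admissible valuations, and read $C\psi$ as "$\psi$ holds everywhere". Every formula then denotes an admissible set. The tautologies are true everywhere, and the rules preserve truth everywhere. For $\mathsf{Ind}$, a non-empty admissible set closed under $R_a$ and $R_b$ contains an ordinary point. It therefore contains all ordinary points, and hence all limit points.

This interpretation refutes $\xi$. Make $p_i$ true at levels $\ge i$, and $q$ true outside layer $0$. Layer $0$ is an upset containing no chain of $N+1$ worlds, so $D(\bot)$ and $\neg q$ hold there. Related worlds have the same level unless both are in layer $0$. Hence $\eta$ holds everywhere. But $Cq$ holds nowhere and $w_0,\dots,w_N$ is full.

*The axioms.* Suppose that a formula $\varphi$ with fewer than $N$ subformulae fails under some admissible valuation. We show that $\varphi\notin\mathbf{ICKR}$. Let $\ell(v)$ be the set of its subformulae true at $v$. Let $H$ consist of the asynchronous histories of labels of all finite non-empty weakly increasing sequences of worlds. Sequences that are related entry by entry have related histories. Thus (H1)–(H4) hold, using Lemma 2.3(1) for (H4).

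For (H5) it suffices to show that any two histories are $R^*$-related: if $C\psi$ fails, then $\psi$ fails at some $v$, and the one-entry history $(\ell(v))$ is in $H$. Fix a point $o$ of layer $0$. A sequence of ordinary points can be moved layer by layer to layer $0$, and from there to $(o,\dots,o)$.

Now consider a sequence containing limit points. Its ordinary points, if any, lie in one layer $n\ge1$. Move them to higher layers, leaving the limit points fixed, until their labels agree with those of the limit points of the same levels. The resulting history is that of a sequence of limit points. As there are fewer than $N$ subformulae, $\ell(w_{k-1})=\ell(w_k)$ for some $k$. Replace $w_k$ by $w_{k-1}$, and then each $w_i$ by $(k,n,i)$ for one large $n$. This leaves the history unchanged and gives a sequence of ordinary points.

So every history is connected to $(\ell(o))$, and $\mathcal M(H)$ refutes $\varphi$ by the Truth Lemma. Consequently, the axiom schemes hold under all admissible valuations, and so do their substitution instances. Every theorem of the extension holds in the interpretation, while $\xi$ does not. ∎

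## 4 A Temporal Variant of Gödel's Translation

### 4.1 Classical Knowledge of Stable Facts

A *system* is a linear-time frame with an arbitrary valuation. In particular, all our systems have perfect recall. *Temporal formulae* are built from propositional letters using the classical connectives ${\sim},\wedge,\vee,\supset,\equiv$, the next-time operator $\mathsf X$, and the non-strict operators $\mathsf U$ (until) and $\mathsf S$ (since). These define $\Box$ (henceforth), $\Diamond$ (eventually) and $\blacklozenge$ (once). A fact is *stable* if it holds on an upset.

**Definition 4.1.** A *stable specification* consists of a finite sequence of *blocks* and a temporal formula $\varphi$. A block $B$ is a finite set of equations
$$x=K_a\Box\chi_x,$$
each introducing a new letter $x$, called a *name*. The agent $a$ may depend on $x$. The temporal formula $\chi_x$ may contain atoms and names of earlier blocks freely, and names of $B$ positively. The formula $\varphi$ may contain atoms and all names.

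In a system, the blocks are evaluated in order, each by its greatest solution. The specification is *satisfied* if $\varphi$ holds at time $0$ of some run.

Every name denotes a stable fact, by Lemma 2.3. A block with one non-recursive equation expresses $K_a\Box\chi$. Each name of the block
$$x_a=K_a\Box\Big(\chi\wedge\bigwedge_bx_b\Big)\qquad(a\in\mathsf A)$$
denotes $C\Box\chi$. Indeed, $C\Box\chi$ is stable and is therefore a post-fixed point. Conversely, in any solution the $x_a$ coincide by reflexivity, are closed under every $R_b$, and imply $\Box\chi$.

We use $K_a\Box\chi$ and $C\Box\chi$ as abbreviations for these names. Thus stable specifications cover all formulae of the Halpern–Vardi linear-time language in which each epistemic operator is followed by $\Box$. They also cover subgroups of agents. Replacing $x_b$ by $\Diamond x_b$ in the block above makes $\bigwedge_a\Diamond x_a$ express eventual common knowledge [9] of $\Box\chi$.

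### 4.2 The Translation

**Proposition 4.2.** Invalidity of $\mathcal L_\ominus$-formulae, over linear-time or over branching-time frames, reduces in polynomial time to satisfiability of $\mathsf X$-free stable specifications. The same holds with both frames and systems restricted to synchronous ones.

*Proof.* For linear time, let $(\cdot)^g$ commute with $\bot,\wedge,\vee$, and put
$$p^g=\Box p,\qquad(\psi\to\chi)^g=\Box(\psi^g\supset\chi^g),\qquad(\psi\ominus\chi)^g=\blacklozenge(\psi^g\wedge{\sim}\chi^g),$$
$$(K_a\psi)^g=K_a\Box\psi^g,\qquad(C\psi)^g=C\Box\psi^g.$$
These clauses restate the semantics. By monotonicity, a formula that fails somewhere on a run fails at time $0$. So $\varphi$ is invalid iff ${\sim}\varphi^g$ is satisfiable.

For branching time, add an agent $e$ and change one clause to $(\psi\to\chi)^g=K_e\Box(\psi^g\supset\chi^g)$. Let $\Sigma$ be the set of subformulae of $\varphi$, and let $C^+$ be common knowledge among $\mathsf A\cup\{e\}$. The specification is
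$${\sim}\varphi^g\wedge C^+\Box\bigwedge_{\psi\in\Sigma}(\psi^g\supset K_e\Box\psi^g).$$

Given a countermodel, use its maximal chains as runs and pull back the valuation and each $R_a$. Let $R_e$ relate two points when they represent the same world. This is a system, and it is synchronous if the model is. By induction, $\psi^g$ holds at a point iff $\psi$ holds at the world it represents. Hence the specification is satisfied.

Conversely, let the specification hold at $(r,0)$. Two applications of (PR) show that if two points are related by an agent, so are the initial points of their runs. We may therefore discard all runs whose initial points are not reachable from $(r,0)$ by the agents in $\mathsf A\cup\{e\}$. Each $\psi^g$ is then constant on $R_e$-classes.

Label each point $w$ by $\{\psi\in\Sigma\mid w\models\psi^g\}$, and let $H$ be the set of histories $h(w)$ in the relevant mode. By Lemma 2.6, $R_e$-related points have equal histories and $R_a$-related points have $R_a$-related histories. Conditions (H1)–(H5) now follow from the clauses of the translation, so $\mathcal M(H)$ refutes $\varphi$. In synchronous mode it has no maximal worlds. In asynchronous mode we apply Lemma 2.4. ∎

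## 5 Decidability and Complexity

**Theorem 5.1.** Satisfiability of stable specifications in systems with perfect recall is:

1. in ExpTime over all such systems;
2. in ExpTime over synchronous systems, for specifications without $\mathsf X$;
3. $\Sigma^1_1$-hard over synchronous systems if $\mathsf X$ is allowed, already for two agents.

For two or more agents, the problems in 1 and 2 are ExpTime-complete.

**Corollary 5.2.** Let $|\mathsf A|\ge2$. For both $\mathcal L_{\mathsf{ICK}}$ and $\mathcal L_\ominus$, validity is ExpTime-complete over linear-time frames, over branching-time frames, and over the synchronous frames of either kind.

The upper bounds of the corollary follow from the theorem and Proposition 4.2. The lower bounds are proved in Section 5.4.

### 5.1 Exact Sets of Words

The idea is that an agent needs to remember only how its own names became true. Fix a specification with final formula $\varphi$, and fix a mode. Let $\mathsf N$ be the set of names, and $\mathsf N_a$ the set of names whose equations begin with $K_a$.

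A *word* is an $\omega$-sequence of sets of atoms and names of the specification. It is *admissible* if position $0$ satisfies
$$\alpha:=\bigwedge_{x\in\mathsf N}\Box\big(x\supset\Box(x\wedge\chi_x)\big).$$
The *$a$-view* of position $m$ in an admissible word $u$ is the history $(u(0)\cap\mathsf N_a,\dots,u(m)\cap\mathsf N_a)$.

A non-empty set $U$ of admissible words forms a system $\mathcal I(U)$, in which $R_a$ is equality of $a$-views. Condition (PR) holds as in Section 2.3. In synchronous mode the system is synchronous.

For each block, take its greatest solution in $\mathcal I(U)$, with the names of earlier blocks read off the words. Write $Z^U(x)$ for the resulting value of $x$. The value of $x\in\mathsf N_a$ at a point depends only on the $a$-view. By admissibility, the values written in the words form a post-fixed point. Hence $x\in u(m)$ implies $(u,m)\in Z^U(x)$. Call $U$ *exact* if the converse holds for all $x$, $u$ and $m$.

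**Lemma 5.3.**

1. If $U\subseteq U'$, then $Z^{U'}(x)$, restricted to the points of $\mathcal I(U)$, is included in $Z^U(x)$.
2. The specification is satisfiable iff some exact set contains a word satisfying $\varphi$. In synchronous mode, this refers to satisfiability in a synchronous system.

*Proof.* Consider a map between the runs of two systems which preserves atoms and the names of earlier blocks, and sends $R_a$-related points to $R_a$-related points. Temporal formulae are evaluated within one run, and $K_a$ is a universal quantifier. So the preimage of a post-fixed point of a block is a post-fixed point. Applying this to the inclusion map proves 1.

If $U$ is exact, induction on blocks shows that the words record the actual values of the names in $\mathcal I(U)$. Conversely, take a system satisfying the specification. Map each run to the word recording its atoms and names, and let $U$ be the image. These words are admissible. By Lemma 2.6, related points have equal views. Hence the preimage of $Z^U$ is a post-fixed point of each block, and is included in the actual values. Thus $U$ is exact. ∎

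### 5.2 Asynchronous Systems

We use the theorem of Sistla and Clarke [16] that satisfiability of temporal formulae with $\mathsf X$, $\mathsf U$ and $\mathsf S$ is in PSpace.

*Proof of Theorem 5.1(1).* Work in asynchronous mode. The *profile* of an admissible word $u$ is the history with entries $u(m)\cap\mathsf N$, for $m<\omega$. There are exponentially many profiles and views. The views at a position are determined by the profile $\pi$ and the current entry $s\in\pi$.

Let $\hat s$ be the conjunction of literals saying that exactly the names in $s$ hold. An admissible word has profile $\pi$ iff it satisfies
$$\Box\bigvee_{s\in\pi}\hat s\ \wedge\ \bigwedge_{s\in\pi}\Diamond\hat s.$$
For a set $P$ of profiles, let $U_P$ be the set of all admissible words with profile in $P$.

We compute $Z^{U_P}$ for a block $B$ by descending iteration. Each stage assigns a set of $a$-views to each name $x\in\mathsf N_a$ of $B$, beginning with all views. To obtain the next stage, consider each $\pi\in P$ and $s\in\pi$. Ask whether some admissible word with profile $\pi$ has a position with entry $s$ at which $\Box\chi_x$ fails under the current stage. If so, remove the corresponding view from the set for $x$.

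On words with profile $\pi$, the current value of each name of $B$ is a disjunction of formulae $\hat{s}$ with $s\in\pi$. Substituting these into $\chi_x$ turns each question into a temporal satisfiability problem of polynomial size. There are exponentially many questions and stages, so $Z^{U_P}$ is computable in exponential time.

Now start with the set $P$ of all profiles of admissible words. Repeatedly delete every profile on whose words $Z^{U_P}$ disagrees with the written names; this property depends only on the profile. By Lemma 5.3(1), no word of an exact set is ever lost. After exponentially many rounds, $U_P$ is either empty or the largest exact set. Finally, test for each remaining profile whether one of its admissible words satisfies $\varphi$. Lemma 5.3(2) gives correctness. ∎

### 5.3 Synchronous Systems

With a shared clock, the order of events alone is not enough, because the well-foundedness of time becomes visible.

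**Example 5.4.** Put $P=K_ap$ and $Q=K_bq$, and consider
$$C\big(\neg K_a\neg(Q\ominus P)\wedge\neg K_b\neg(P\ominus Q)\big)\to\neg P.$$
In a synchronous linear-time countermodel, take a point satisfying $P$ and the antecedent. Agent $a$ considers a run possible on which $Q$ began strictly earlier than $P$. There, $b$ considers a run possible on which $P$ began earlier still, and so on. As this cannot continue forever, the formula is valid on synchronous linear-time frames.

Without synchrony it fails. Take two runs starting with both atoms false, one making $p$ and then $q$ true, and the other $q$ and then $p$. Let $a$ observe only $p$, and $b$ only $q$.

From now on, the specification is $\mathsf X$-free and the mode is synchronous. Write $t_u(y)\in\omega\cup\{\infty\}$ for the first position of $u$ containing the name $y$. We replace exact sets by trees in which these numbers are only compared.

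**Definition 5.5.** A *certificate* is a labelled tree with the following properties.

- **(C1)** Each node carries an admissible word $u$ and a number $d\ge1$ exceeding every finite $t_u(y)$. The word at the root satisfies $\varphi$.
- **(C2)** Each other node also carries a name $x$, a bound $m\ge1$ and a word $u'$. Let $B$ be the block of $x$. The word $u'$ agrees with $u$ except on the names of $B$, which are stable in $u'$. The formula $\Box\chi_x$ fails at all positions below $m$ in $u'$.
- **(C3)** A node has an *outer child* for each name $y$ with $t:=t_u(y)>0$. A non-root node also has an *inner child* for each name $y$ of its block with $t:=t_{u'}(y)>0$. In both cases the child carries the name $y$, and its bound is $t$ if $t<\infty$ and $d$ otherwise. If $y\in\mathsf N_a$, the child's admissible word agrees with $u$ on $\mathsf N_a$ below that bound.
- **(C4)** No infinite branch eventually consists only of inner children.

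Outer children justify the absence of a name from a word. Inner children continue such a justification at an earlier stage of the fixed point iteration.

**Lemma 5.6.** Some exact set contains a word satisfying $\varphi$ iff there is a certificate.

*Proof.* Let $U$ be such an exact set. For each block, $Z^U$ is the limit of the descending transfinite iteration from the everywhere-true assignment. By Lemma 2.3, every stage is stable. If $y$ is false at a point in the limit, its *rank* there is the least $\beta$ such that it is false at stage $\beta+1$.

We build the tree from the root, using words of $U$. Each auxiliary word $u'$ will record a stage of the iteration along $u$. Suppose a node needs a child for $y\in\mathsf N_a$ with bound $m$. Then $(u,m-1)\notin Z^U(y)$. For an outer child this is exactness, and for an inner child it holds because every stage includes the limit.

Let $\beta$ be the rank of $y$ at $(u,m-1)$. There is $u_1\in U$ with the same $a$-view at $m-1$, such that $\Box\chi_y$ fails at $(u_1,m-1)$ under stage $\beta$. It then fails at all earlier positions. Give the child the word $u_1$, and let $u_1'$ record stage $\beta$. Its inner children concern names already false at stage $\beta$, and so have smaller ranks. This gives (C4).

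Conversely, take a certificate. A *stretching* is a monotone surjection $f:\omega\to\omega$. By induction, an $\mathsf X$-free temporal formula holds at $(u\circ f,j)$ iff it holds at $(u,f(j))$. Let $U$ consist of all words $u\circ f$, where $u$ is the admissible word of a node and $f$ is a stretching. These words are admissible, and one satisfies $\varphi$. We shall prove that each non-root node satisfies
$$f(j)<m\quad\Longrightarrow\quad(u\circ f,j)\notin Z^U(x).\tag{1}$$

First suppose that a node has a child for $y\in\mathsf N_a$ which satisfies (1). With $t$ as in (C3), we claim that
$$f(j)<t\quad\Longrightarrow\quad(u\circ f,j)\notin Z^U(y).\tag{2}$$
Let $u_1$ be the child's word and $m_1$ its bound. If $f(j)<m_1$, then $(u\circ f,j)$ and $(u_1\circ f,j)$ have the same $a$-view, and (1) applies. Otherwise $t=\infty$ and $m_1=d$. Choose a stretching $f'$ with $f'(i)=\min(f(i),d-1)$ for $i\le j$. The names in $u$ do not change from position $d-1$ on. So $(u\circ f,j)$ and $(u\circ f',j)$ have the same views, and the first case applies to $f'$.

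We now prove (1) by induction on the inner-child relation, which is well-founded by (C4). By (2) for the inner children, every name of $B$ that is false at a position of $u'\circ f$ is false under $Z^U$ at that position of $u\circ f$. If $f(j)<m$, then $\Box\chi_x$ fails at $(u'\circ f,j)$. By positivity it fails at $(u\circ f,j)$ under $Z^U$. The equation for $x$ and reflexivity give (1).

Finally, (2) for the outer children says that $U$ is exact. ∎

To search for certificates we use the logic $\mathrm{CTL}(\mathbb Z)$. This is CTL over total Kripke structures whose states assign integers to variables. Its atomic formulae include $\mathsf E\Theta$ and $\mathsf A\Theta$, where $\Theta$ is a Boolean combination of comparisons $t<t'$, $t=t'$ and $t=n$. Here $n\in\mathbb Z$, and $t,t'$ are values of variables at the current or next state.

**Theorem 5.7** (Demri and Quaas [5, Theorem 5.6]). Satisfiability for $\mathrm{CTL}(\mathbb Z)$ is ExpTime-complete.

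*Proof of Theorem 5.1(2).* We express the existence of a certificate by a $\mathrm{CTL}(\mathbb Z)$-formula of polynomial size. A node is represented by a path of states spelling out $u$ and $u'$; at the root, take $u'=u$. The first state is marked *root*, *outer* or *inner*, and the later states are marked *tick*. Children are attached to the first state.

Each state stores a clock $c$ and the *data* of its node. These are its name (if any), the numbers $m$ and $d$, and the numbers $t_u(y)$ and $t_{u'}(y)$, with $-1$ for $\infty$. Boolean variables, coded by integers, record the truth values of the subformulae of $\alpha$ and $\varphi$ on $u$, and of the formulae $\Box\chi_x$ on $u'$. The two words share their atoms. The formula says that the initial state is marked *root* and records $\varphi$ as true, and that the following hold globally.

1. At a first state, $c=0$, the formula $\alpha$ is recorded as true, and each $\psi\mathbin{\mathsf S}\chi$ has the value of $\chi$. The number $d$ satisfies (C1), and $t_{u'}(y)=t_u(y)$ for names outside the node's block.
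2. A first state has the successors required by (C3), and all its *outer* and *inner* successors obey (C3). Agreement on a name below a bound $m_1$ is an order constraint: if either first-occurrence time lies in $[0,m_1)$, the two times are equal.
3. Every state has a *tick* successor. Along each edge to such a successor, the data are unchanged and $c$ strictly increases. No first-occurrence time lies strictly between the two clock values. The recorded truth values obey the one-step unfoldings of $\mathsf U$ and $\mathsf S$.
4. The recorded truth values respect the Boolean connectives. A name $y$ is true on $u$ iff $0\le t_u(y)\le c$, and likewise on $u'$. In a node with name $x$, the formula $\Box\chi_x$ is false on $u'$ whenever $c<m$.
5. If $\psi\mathbin{\mathsf U}\chi$ is recorded as true, then $\chi\vee\mathsf{AX}\,\mathsf{AF}(\chi\vee{\sim}\mathit{tick})$ holds, where $\chi$ stands for its recorded value.
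6. $\mathsf{AF}\,{\sim}\mathit{inner}$ holds.

A certificate gives a model of this formula, with one state for each node and position.

Conversely, take a model. Starting from the initial state, choose the required children and one infinite *tick* path from each first state. If such a path has clock values $0=c_0<c_1<\cdots$, repeat its $i$-th letter on the interval $[c_i,c_{i+1})$. Conditions 1 and 3–5 make the recorded truth values correct on the path, and stretching preserves them. No first-occurrence time is skipped, so the stored times are the actual ones. Hence (C1)–(C3) hold, and condition 6 gives (C4).

The result follows from Lemmas 5.3 and 5.6 and Theorem 5.7. ∎

### 5.4 Lower Bounds

*Proof of ExpTime-hardness.* Classical S5 common knowledge logic is ExpTime-hard for two or more agents [10]. For a formula $\varphi\in\mathcal L_{\mathsf{ICK}}$ with set of subformulae $\Sigma$, consider
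$$C\bigwedge_{\psi\in\Sigma}(\psi\vee\neg\psi)\to\varphi.$$
If the antecedent holds at a world $w$ of any model, induction shows that the formulae in $\Sigma$ have their classical truth values in the S5 model $R^*(w)$. So the implication is valid whenever $\varphi$ is classically valid.

Conversely, repeating a classical countermodel at every time gives a synchronous linear-time countermodel to the implication. Its frame belongs to all four classes of Corollary 5.2. This proves hardness there, and Proposition 4.2 transfers it to Theorem 5.1(1) and (2). ∎

*Proof of Theorem 5.1(3).* Consider counter machines with increments, decrements, zero tests, and an instruction setting a counter to an arbitrary natural number. The existence of an infinite computation from the initial configuration is $\Sigma^1_1$-hard (cf. [1]). Indeed, given a computable tree on $\omega$, such a machine can repeatedly guess the next entry of a branch and check it, blocking if the check fails. The existence of an infinite branch is $\Sigma^1_1$-complete [13].

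For $c\in\{a,b\}$, let $P_c$ contain one atom for each state and one for each counter. Take further atoms $\tau$ and $z$. Let $\gamma$ be the conjunction of the following conditions.

1. The atom $\tau$ and the state atoms are constant, and exactly one state atom of each $P_c$ holds. The counter atoms are stable and eventually true. Thus $P_c$ encodes a configuration $\kappa_c$, in which a counter's value is the number of steps until its atom holds.
2. The machine can step from $\kappa_a$ to $\kappa_b$ if $\tau$ holds, and from $\kappa_b$ to $\kappa_a$ otherwise. Zero, equality and successor are expressed by $p$, $\Box(p\equiv p')$ and ${\sim}p'\wedge\Box(p\equiv\mathsf Xp')$.
3. $\Box(p\supset K_c\Box p)$ for each $p\in P_c$.
4. $\tau\supset\Box{\sim}K_b\Box\tau$ and ${\sim}\tau\supset\Box{\sim}K_a\Box{\sim}\tau$.

The specification says that $\kappa_a$ is initial and that
$$\tau\wedge{\sim}z\wedge C\Box\big((z\supset C\Box z)\wedge(z\vee\gamma)\big).$$

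Suppose it holds at $(r_0,0)$ in a synchronous system. Then $z$ fails throughout $R^*(r_0,0)$, so $\gamma$ holds there. Let $(r,0)$ be such a point satisfying $\tau$, and choose $m$ above all counter values of $r$. By 4, there is $r'$ with $(r,m)\mathrel{R_b}(r',m)$ on which $\tau$ fails somewhere. Synchrony and (PR) give $(r,j)\mathrel{R_b}(r',j)$ for all $j\le m$. Hence $(r',0)$ satisfies $\gamma\wedge{\sim}\tau$, and by 3 it encodes the same $\kappa_b$. Alternating between the two agents produces an infinite computation.

Conversely, let $\kappa_0,\kappa_1,\dots$ be an infinite computation. Let run $r_j$ encode $\kappa_j$ and $\kappa_{j+1}$, using $P_a$ for the one with even index. Let $\tau$ hold on $r_j$ iff $j$ is even, and let $z$ hold from time $1$ on. Agent $c$ observes the time and the history of $P_c$. The agent shared by $r_j$ and $r_{j+1}$ never distinguishes them, which gives 4. The other conditions hold by construction. ∎

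Finally, it would not suffice to make only the atoms stable while allowing classical negation inside knowledge.

**Proposition 5.8.** The classical logic of knowledge and time with three agents, and common knowledge among two of them, is $\Pi^1_1$-hard over systems in which all atoms are stable.

*Proof.* Take a formula for two agents, and replace each atom $p$ by $K_e{\sim}p$ for a new agent $e$. A model of the new formula yields a model of the original by redefining the valuation.

Conversely, take a model of the original formula. For every point $(r,m)$ and atom $p$ false there, add a run on which $p$ holds exactly from time $m$ on and no other atom holds. At each time $k$, let one $R_e$-class consist of the points at time $k$ of $r$ and of the runs added for $(r,m)$ with $m\ge k$. All other $R_e$-classes are singletons, and the new points are singleton classes for the two old agents. Make all atoms false on the old runs.

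Condition (PR) holds and all atoms are stable. At an old point, $K_e{\sim}p$ has the original truth value of $p$. The claim follows from [11]. ∎

## 6 Conclusion

Perfect recall gives intuitionistic common knowledge an S5 semantics in which agents learn. Persistence of truth then makes the logic decidable: a stable fact changes at most once on a run, so an agent need only remember the order, or the times, in which finitely many such facts became known. This lowers the complexity from $\Pi^1_1$ to ExpTime, provided that synchrony is not combined with the next-time operator.

We have not axiomatized the linear-time logics or the synchronous branching-time logic with co-implication. It also remains open whether $\mathbf{ICKR}$ has an analytic cyclic calculus in the style of [18], and which least fixed points can be added to stable specifications without losing decidability.
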